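# When does the augmented Lagrangian algorithm converge linearly? Convex quadratic optimization over convex sets and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the augmented Lagrangian algorithm, with exact steps, for minimizing a convex quadratic function under a constraint $Cx+b\in K$. The set $K\subset\mathbb R^m$ is closed and convex, and a primal-dual solution is assumed to exist. When $K$ is a box, Delbos and Gilbert showed that the constraint norm converges globally linearly.

We determine all the sets $K$ for which this holds for all data, uniformly on bounded sets of initial multipliers. They are the sets whose tangent cones are polyhedral and lie within a quadratic distance of the set. The only such cones are the polyhedral ones.

For symmetric cones, which cover second-order cone and semidefinite constraints, we settle each individual problem, without assuming strict complementarity, uniqueness or strict feasibility. If a tangency condition holds at one multiplier, convergence is globally linear. Otherwise, there is a rational $\gamma>1$ such that, from an open set of initial multipliers, the constraint norm stays above a multiple of $(r_0+\dots+r_{k-1})^{-\gamma}$, however the augmentation parameters $r_1,r_2,\dots$ are chosen. This order is exact for bounded parameters. Every rational $\gamma>1$ occurs, and strictly convex objectives give exactly the rationals of $]1,3/2]$.

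**Key-words:** Augmented Lagrangian – error bound – global linear convergence – proximal algorithm – semidefinite optimization – symmetric cone.

## 1 Introduction

The augmented Lagrangian (AL) algorithm is a standard tool for large convex problems, including semidefinite ones. Much of its appeal is that it can converge fast with a bounded augmentation parameter, so that the conditioning of its subproblems stays under control. This paper asks when that is actually the case.

We consider the problem

$$
\min_x\ f(x):=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad Cx+b\in K, \tag{1.1}
$$

where $Q\succeq0$ has order $n$, $C$ is $m\times n$, and $K\subset\mathbb R^m$ is nonempty, closed and convex. The algorithm is applied to the equivalent form

$$
\min_{x,y}\ f(x)\quad\text{subject to}\quad y=Cx+b,\quad y\in K. \tag{1.2}
$$

When $K$ is a box, Delbos and Gilbert [7] proved that every iteration multiplies the constraint norm by at most $\min(L/r_k,1)$, where $r_k$ is the augmentation parameter. Any prescribed linear rate is therefore obtained with a finite parameter, however degenerate the problem. Their proof uses a Hoffman-type bound for the orthant, and their example 3.5 shows that this bound fails for the cone of $2\times2$ positive semidefinite matrices. This leaves open how far the convergence theorem itself extends.

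Later work gives sufficient conditions. Linear convergence follows from quadratic growth of the dual function. For semidefinite and related problems, this growth follows from a bounded linear regularity assumption, and in particular from strict complementarity [5, 6, 9, 15]; see [8] for splitting methods. For isolated solutions, quadratic growth is described by classical second order conditions [4]. Error bounds are known to be necessary for *uniform* linear convergence [17, 21], but their failure does not by itself produce a slow run. Hölder error bounds [16, 20] give sublinear upper estimates [1], and exact sublinear rates are known for some instances of alternating projections [18].

We give two characterizations, for exact steps and problems having a primal-dual solution. To our knowledge, both are new.

The first one (theorem 4.1) describes the sets $K$ for which the estimate of [7] holds for all data, with $L$ uniform on bounded sets of initial multipliers. Every tangent cone of $K$ must be polyhedral and have quadratic contact with $K$, and this is enough. If $L$ may depend on the initial multiplier only through its distance to the dual solutions, as in [7], the sets are exactly the locally polyhedral ones.

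The second one (theorem 4.4) treats an arbitrary single problem over a symmetric cone. Convergence is globally linear if and only if a tangency condition holds at one multiplier. When it does not, an open set of initial multipliers gives runs obeying a power law in $r_0+\dots+r_{k-1}$. No update rule can make these runs linearly convergent with bounded parameters.

The positive halves of these results use arguments close to those of [5, 7, 9]. The main work is in the converses. These rest on the construction of flat directions of the dual function (lemma 3.4), and of regions that no proximal step can leave, whatever its length (lemma 3.5 and proposition 3.6).

Section 2 states the algorithm. Section 3 gathers the tools from convex analysis, and section 4 proves the two characterizations. Section 5 determines the possible exponents and discusses the update of the augmentation parameter.

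### Notation

The Euclidean scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Spaces of symmetric matrices are identified isometrically with $\mathbb R^m$. For a closed convex set $X$, we write $P_X$ for the projector, $\operatorname{ri}X$ for the relative interior, and $T_X(x)$, $N_X(x)$ for the tangent and normal cones. The letter $c$ denotes a positive constant that may change from one formula to the next.

We use three facts on semialgebraic sets [3]. First order formulas preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion to the right of $0$.

## 2 An AL algorithm for solving the problem

Every problem in this paper is assumed to have a primal-dual solution, that is, a triple $(\bar x,\bar y,\bar\lambda)$ with

$$
\bar y=C\bar x+b\in K,\qquad Q\bar x+q+C^\top\bar\lambda=0,\qquad \bar\lambda\in N_K(\bar y). \tag{2.1}
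$$

The augmented Lagrangian of (1.2) is

$$
\ell_r(x,y,\lambda)=f(x)+\langle\lambda,Cx+b-y\rangle+\tfrac r2\|Cx+b-y\|^2 .
$$

> **AL algorithm.** Choose $\lambda_0\in\mathbb R^m$. For $k=0,1,2,\dots$
>
> 1. Choose $r_k>0$ and a minimizer $(x_{k+1},y_{k+1})$ of $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ on $\mathbb R^n\times K$.
> 2. Set $g_{k+1}=y_{k+1}-Cx_{k+1}-b$ and $\lambda_{k+1}=\lambda_k-r_kg_{k+1}$.

Our multiplier has the opposite sign to that of [7]. Step 1 has a solution when $Q\succ0$. In general its infimum may be unattained, and we then define $\lambda_{k+1}$ and $g_{k+1}$ by the proximal formula (3.4) below, which always makes sense. We set

$$t_k:=r_0+\dots+r_{k-1}.$$

**Definition 2.1** A problem has property (GL) if, for every bounded set $B$, there is an $L>0$ such that all runs with $\lambda_0\in B$ satisfy

$$
\|g_{k+1}\|\le\min(L/r_k,1)\,\|g_k\|\qquad\text{for all }k\ge1.
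$$

It has property (GL⁺) if this holds for every set $B$ whose points lie at bounded distance from the set of optimal multipliers.

It is *slow with exponent $\gamma$* if, for every $r_0>0$, there are a nonempty open set $\Omega$ and a constant $c>0$ such that, for all $\lambda_0\in\Omega$ and all choices of $r_1,r_2,\dots$,

$$
\|g_k\|\ge c\,t_k^{-\gamma}\qquad\text{for all }k\ge1.
$$

Theorem 4.4 of [7] says that (GL⁺) holds when $K$ is a box. Properties (GL) and (GL⁺) coincide when the optimal multipliers form a bounded set.

## 3 Convex analysis tools

### 3.1 Duality

We normalize the dual function so that its minimal value is zero:

$$
\delta(\lambda):=f(\bar x)-\inf_{x,\ y\in K}\ell_0(x,y,\lambda).
$$

Substituting $x=\bar x+\xi$ and using (2.1) gives

$$
\delta(\lambda)=\varphi(\lambda-\bar\lambda)+h(\lambda),\qquad h(\lambda):=\sup_{y\in K}\langle\lambda,y-\bar y\rangle. \tag{3.1}
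$$

Here $\varphi(u)=\frac12\langle C^\top u,Q^\dagger C^\top u\rangle$ on the subspace

$$V:=\{u:C^\top u\in\operatorname{range}Q\}=(C\ker Q)^\perp,$$

and $\varphi=+\infty$ elsewhere. In particular $\varphi(u)\ge c\|C^\top u\|^2$. The function $h$ is closed, sublinear and nonnegative, and it vanishes exactly on $N:=N_K(\bar y)$. Hence the set of dual solutions is

$$
S=(\bar\lambda+\ker C^\top)\cap N, \tag{3.2}
$$

and any of its points can serve as $\bar\lambda$. We write $\rho(\lambda):=\operatorname{dist}(\lambda,S)$ and $\rho_k:=\rho(\lambda_k)$.

We say that $K$ has *quadratic contact* at $\bar y$ if there is an $M>0$ such that

$$
\operatorname{dist}(\bar y+d,K)\le M\|d\|^2\qquad\text{for all }d\in T_K(\bar y).
$$

**Lemma 3.1** *The set $K$ has quadratic contact at $\bar y$ if and only if, for some $c>0$,*

$$
\|\lambda\|\,h(\lambda)\ge c\operatorname{dist}(\lambda,N)^2\qquad\text{for all }\lambda. \tag{3.3}
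$$

PROOF. The cones $T:=T_K(\bar y)$ and $N$ are polar to each other. Assume quadratic contact, let $\lambda\ne0$ and put $d=P_T\lambda$. Then $\|d\|=\operatorname{dist}(\lambda,N)$ and $\langle\lambda,d\rangle=\|d\|^2$. Taking $y=P_K(\bar y+\tau d)$ in the definition of $h$ gives $h(\lambda)\ge(\tau-M\tau^2\|\lambda\|)\|d\|^2$ for $\tau>0$. The choice $\tau=1/(2M\|\lambda\|)$ yields (3.3).

Conversely, let $d\in T$. Since $\langle\lambda,d\rangle\le\|d\|\operatorname{dist}(\lambda,N)$, inequality (3.3) implies

$$
\operatorname{dist}(\bar y+d,K)=\max_{\|\lambda\|\le1}\big(\langle\lambda,d\rangle-h(\lambda)\big)\le\max_{a\ge0}\,(a\|d\|-ca^2)=\frac{\|d\|^2}{4c}.\qquad\square
$$

### 3.2 Proximality

By Rockafellar's theorem [19], the AL algorithm is the proximal algorithm on $\delta$:

$$
\lambda_{k+1}=\operatorname{prox}_{r_k\delta}(\lambda_k):=\arg\min_\lambda\Big(\delta(\lambda)+\frac{\|\lambda-\lambda_k\|^2}{2r_k}\Big),\qquad g_{k+1}=\frac{\lambda_k-\lambda_{k+1}}{r_k}\in\partial\delta(\lambda_{k+1}). \tag{3.4}
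$$

The subgradient inequality gives, for every $\mu\in S$,

$$
\|\lambda_{k+1}-\mu\|^2+r_k^2\|g_{k+1}\|^2+2r_k\delta(\lambda_{k+1})\le\|\lambda_k-\mu\|^2, \tag{3.5}
$$

$$
\delta(\lambda_{k+1})+r_k\|g_{k+1}\|^2\le\delta(\lambda_k),\qquad \delta(\lambda_{k+1})\le\rho_{k+1}\|g_{k+1}\|. \tag{3.6}
$$

Moreover $\|g_k\|$ is nonincreasing, and $\lambda_k$ converges to a point of $S$ when $t_k\to\infty$ [11]. The next lemma is of a well-known type [9, 17, 21].

**Lemma 3.2** *Property (GL) holds if and only if $\delta\ge c\rho^2$ on each bounded set, with $c>0$ depending on the set. Property (GL⁺) holds if and only if the same is true on each set $\{\rho\le\beta\}$.*

PROOF. By (3.5), the runs starting in a set of either kind stay in a set of the same kind. If $\delta\ge c\rho^2$ there, (3.5) and (3.6) give $r_k\|g_{k+1}\|\le\rho_k\le\|g_k\|/c$ for $k\ge1$.

Conversely, take $\lambda_0\in B$ and $r_k\equiv r=2L$. The step lengths are at least halved at each iteration, so $\rho_0\le2r\|g_1\|$. Then (3.6) gives $\rho_0^2\le4r\delta(\lambda_0)$. $\square$

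### 3.3 Flat directions

The following lemma is a case of Klee's characterization of polyhedra [13]. We include a short proof.

**Lemma 3.3** *A closed convex cone $N\subset\mathbb R^m$ such that $N+\mathbb R\lambda$ is closed for every $\lambda\in N$ is polyhedral.*

PROOF. We use induction on $m$. If $N$ contains a line, it is the sum of that line and of its section by the orthogonal hyperplane. The section inherits the hypothesis, so $N$ is polyhedral.

Now let $N$ be pointed, $\lambda\in N\setminus\{0\}$, and $N_\lambda:=N+\mathbb R\lambda$. For $\nu\in N$ we have $N_\lambda+\mathbb R\nu=N+\mathbb R(\lambda+\nu)$. Thus $N_\lambda$ satisfies the hypothesis, and it is polyhedral by the first case. It is also the cone of feasible directions of $N$ at $\lambda$. Since it is finitely generated, $N$ coincides with $\lambda+N_\lambda$ near $\lambda$. A compact base of $N$ is therefore locally polyhedral, so it has finitely many extreme points. $\square$

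Fix $\bar y\in K$, with the associated $h$ and $N$. For $\bar\lambda\in N$ and $e\ne0$, set

$$
\psi(t):=\min_v\big(h(\bar\lambda+te+v)+\|v\|^2\big).
$$

We call the pair $(\bar\lambda,e)$ *flat* if $\bar\lambda+te\notin N$ for all $t>0$ and $\liminf_{t\downarrow0}\psi(t)/t^2=0$. We call it *strongly flat* if in addition $\psi(t)=o(t^2)$.

**Lemma 3.4** *Suppose that $N$ is not polyhedral, or that $K$ does not have quadratic contact at $\bar y$. Then there is a flat pair $(\bar\lambda,e)$ such that $\|e\|=1$ and the hyperplane $\bar y+e^\perp$ meets $\operatorname{ri}K$. If $N$ is not polyhedral, the pair can be taken strongly flat.*

PROOF. *First stage: a flat pair.* If $N$ is not polyhedral, lemma 3.3 gives a point $\bar\lambda\in N$ and a direction $e\in T_N(\bar\lambda)$ that is not feasible. Then $\psi(t)\le\operatorname{dist}(\bar\lambda+te,N)^2=o(t^2)$.

Suppose now that $N$ is polyhedral. By lemma 3.1, there are unit vectors $\nu_j$ with $\tau_j:=\operatorname{dist}(\nu_j,N)>0$ and $h(\nu_j)=o(\tau_j^2)$. Since $h$ is closed, $\tau_j\to0$. Write $\nu_j=\mu_j+\tau_je_j$ with $\mu_j=P_N\nu_j$.

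Along a subsequence, $e_j\to e$ and all the $\mu_j$ lie in the relative interior of one face $N_0$ of $N$. The vectors $e_j$ and $e$ are then polar to $N$ and orthogonal to $N_0$. Let $\bar\lambda$ be a multiple of a point of $\operatorname{ri}N_0$, so large that $\bar\lambda-\mu_j\in N_0$ for all $j$. By sublinearity, $h(\bar\lambda+\tau_je_j)\le h(\nu_j)$, so that

$$\psi(\tau_j)\le h(\nu_j)+\tau_j^2\|e_j-e\|^2=o(\tau_j^2).$$

Finally, $\langle e,\bar\lambda+te\rangle=t$, so $\bar\lambda+te\notin N$ for $t>0$.

*Second stage: tilting the hyperplane.* Take $y^\circ\in\operatorname{ri}K$. If $\langle\bar\lambda,y^\circ-\bar y\rangle=0$, then $\bar\lambda\perp K-\bar y$ and $h(\bar\lambda+\cdot)=h$. Flatness, homogeneity and closedness of $h$ would then give $h(e)=0$, which contradicts $\bar\lambda+e\notin N$.

Hence some $e'=e+\alpha\bar\lambda$ is orthogonal to $y^\circ-\bar y$. For small $t>0$,

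$$
\bar\lambda+te'=(1+\alpha t)(\bar\lambda+t'e),\qquad t':=t/(1+\alpha t).
$$

This point is outside $N$ for small $t>0$, hence for all $t>0$ by convexity. The function $\psi$ of the new pair is at most $2\psi(t')$ for small $t$. So flatness and strong flatness are preserved, and it remains to normalize $e'$. $\square$

### 3.4 Regions that trap the proximal algorithm

In this section $\delta$ is semialgebraic, $p>2$ is rational, and $M>0$. For $\lambda\notin S$ we set

$$R(\lambda):=\delta(\lambda)/\rho(\lambda)^p .$$

We show that a proximal step can hardly increase $R$. Quotients of this kind control analytic gradient trajectories in the proof of Thom's gradient conjecture [14]. Here $\delta$ is nonsmooth, and the estimate must hold for steps of every length.

**Lemma 3.5** *For every $\mu\in S$, the following holds for all small enough $\kappa\in\,]0,1[$. Let $\lambda$ satisfy $P_S\lambda=\mu$, $0<\rho:=\rho(\lambda)\le\kappa$ and $R(\lambda)\le M$. Let $r>0$, $\lambda_+:=\operatorname{prox}_{r\delta}(\lambda)$ and $\rho_+:=\rho(\lambda_+)$. Then*

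*(a) $0<\rho_+<\rho$;*

*(b) if $\rho_+\le\rho/2$, then $\rho-\rho_+\le2^{p+1}Mr\rho_+^{p-1}$;*

*(c) $R(\lambda_+)\le R(\lambda)+\rho^{\kappa-1}(\rho-\rho_+)$.*

PROOF. *First stage: reduction to a curve.* Let $W:=\{\lambda\notin S:P_S\lambda=\mu,\ R(\lambda)\le M\}$. We may assume that $W$ accumulates at $\mu$. For $\lambda\in W$, let $\Theta(\lambda)$ be the infimum of the $\varepsilon\in[0,1]$ such that, for all $r>0$, (a) and (b) hold and

$$R(\lambda_+)-R(\lambda)\le\varepsilon(\rho-\rho_+)/\rho .$$

If there is no such $\varepsilon$, put $\Theta(\lambda)=1$. The function $\Theta$ is semialgebraic. It suffices to show that $\Theta(\lambda)\to0$ as $\lambda\to\mu$ in $W$. Indeed, the supremum of $\Theta$ on $W\cap\{\rho\le\sigma\}$ is then bounded by a positive power of $\sigma$ for small $\sigma$.

Suppose that this fails. Then there is a semialgebraic curve $\sigma\mapsto\mu+\sigma e(\sigma)$ in $W$, with $\|e(\sigma)\|=1$, on which $\Theta$ stays away from zero as $\sigma\downarrow0$. Let $\tilde R(\sigma)\le M$ be the value of $R$ on the curve.

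The bounded functions $e$ and $\tilde R$ have derivatives of order $O(\sigma^{\nu-1})$ for some $\nu\in\,]0,1]$. Since $|1-\theta^\nu|\le|1-\theta|$ for $\theta\ge0$, we get for small $\rho$

$$
\|e(\rho)-e(\sigma)\|+|\tilde R(\rho)-\tilde R(\sigma)|\le\omega\,\frac{|\rho-\sigma|}{\rho}\qquad(0<\sigma\le2\rho), \tag{3.7}
$$

where $\omega=O(\rho^\nu)$. Fix $\rho$ so small that $\omega\le1/8$. Put $e=e(\rho)$ and $\lambda=\mu+\rho e$, take any $r>0$, and write

$$\lambda_+=\mu+ae+w,\qquad w\perp e.$$

Since $e\in N_S(\mu)$, we have $a\le\rho_+$. Since $\lambda_+\neq\lambda$, (3.5) gives $\rho_+<\rho$.

*Second stage: a bound on the speed.* Let $0<\sigma\le2\rho$ satisfy $(1-\omega)\sigma\ge\rho_+$. The subgradient inequality at $\lambda_+$, the bound $\delta(\lambda_+)\ge0$ and (3.7) give

$$
\begin{aligned}
rM\sigma^p&\ge\langle\lambda-\lambda_+,\ \mu+\sigma e(\sigma)-\lambda_+\rangle\\
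&=(\rho-a)\big(\sigma\langle e,e(\sigma)\rangle-a\big)+\|w\|^2-\sigma\langle w,e(\sigma)\rangle\\
&\ge(\rho-\rho_+)\big((1-\omega)\sigma-\rho_+\big)-\min\big(\sigma^2\omega^2/4,\ \sigma\omega\|w\|\big).
\end{aligned}
$$

If $\rho_+=0$, letting $\sigma\downarrow0$ gives a contradiction. This proves (a).

Now take $\sigma=2\rho_+$. If $\rho_+\le\rho/2$ or $\|w\|\le\rho-\rho_+$, the minimum is at most $2\omega\rho_+(\rho-\rho_+)$. The right-hand side is then at least $(1-4\omega)\rho_+(\rho-\rho_+)$. Therefore

$$
\rho-\rho_+\le2^{p+1}Mr\rho_+^{p-1}\qquad\text{if }\rho_+\le\rho/2\ \text{ or }\ \|w\|\le\rho-\rho_+. \tag{3.8}
$$

This proves (b).

*Third stage: comparison with the curve.* Let $\lambda':=\mu+\rho_+e(\rho_+)$. We have

$$
\|\lambda-\lambda'\|^2=(\rho-\rho_+)^2+\rho\rho_+\|e-e(\rho_+)\|^2,\qquad\|\lambda-\lambda_+\|^2\ge(\rho-\rho_+)^2+\|w\|^2.
$$

Comparing $\lambda_+$ with $\lambda'$ in the proximal problem and using (3.7) yields

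$$
\delta(\lambda_+)\le\tilde R(\rho_+)\rho_+^p+\frac1{2r}\Big(\frac{\rho_+}{\rho}\,\omega^2(\rho-\rho_+)^2-\|w\|^2\Big).
$$

If $\|w\|>\rho-\rho_+$, the last term is negative. Otherwise (3.8) bounds it by $2^pM\omega^2\rho_+^p(\rho-\rho_+)/\rho$. With (3.7), both cases give

$$
R(\lambda_+)\le R(\lambda)+(\omega+2^pM\omega^2)(\rho-\rho_+)/\rho .
$$

Thus $\Theta$ tends to zero along the curve, a contradiction. $\square$

**Proposition 3.6** *Let $\mu\in S$. Suppose that*

*(i) conclusions (a)–(c) of lemma 3.5 hold, with one $\kappa$, for all $r>0$ and all $\lambda\notin S$ near $\mu$ with $R(\lambda)\le M$;*

*(ii) $\mu$ is a limit of points $\lambda\notin S$ with $R(\lambda)\le M-2$;*

*(iii) $\delta\ge c\rho^{p'}$ near $\mu$, for some $c>0$ and $p'\geq p$.*

*Then the problem is slow with exponent $(p'-1)/(p-2)$.*

PROOF. Let $\varepsilon\in\,]0,1[$ be such that $\varepsilon^\kappa\le\kappa$ and such that (i) and (iii) apply in the open ball of center $\mu$ and radius $\varepsilon$. By (3.5), no run leaves this ball. Choose $\lambda^\circ\notin S$ in the ball with $R(\lambda^\circ)\le M-2$, and fix $r_0>0$.

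By (i), the proximal point of $\lambda^\circ$ is outside $S$ and satisfies $R<M-1$. Both $\lambda_1$ and $\delta(\lambda_1)$ depend continuously on $\lambda_0$, the latter because the optimal value in (3.4) does. So there is an open neighborhood $\Omega$ of $\lambda^\circ$ in the ball on which $R(\lambda_1)<M-1$ and $\rho_1$ is bounded away from zero.

Let $\lambda_0\in\Omega$. By induction, the $\rho_k$ are positive and decreasing for $k\ge1$, and

$$
R(\lambda_k)\le R(\lambda_1)+\sum_{j=1}^{k-1}\rho_j^{\kappa-1}(\rho_j-\rho_{j+1})\le M-1+\int_0^\varepsilon\sigma^{\kappa-1}d\sigma\le M.
$$

Suppose that $\rho_k\le\rho_1/2$, and let $j\ge1$ be the last index with $\rho_j\ge2\rho_k$. If $\rho_j\le4\rho_k$, the Cauchy–Schwarz inequality and (3.6) give

$$
\rho_k^2\le\|\lambda_k-\lambda_j\|^2\le t_k\,\delta(\lambda_j)\le t_kM(4\rho_k)^p .
$$

Otherwise $\rho_{j+1}<2\rho_k<\rho_j/2$, and (b) gives

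$$2\rho_k\le\rho_j-\rho_{j+1}\le2^{p+1}Mt_k(2\rho_k)^{p-1}.$$

In both cases $\rho_k^{2-p}\le4^pMt_k$. Since $t_k\ge r_0$, it follows that $\rho_k\ge c\,t_k^{-1/(p-2)}$ for all $k\ge1$. Finally, $\|g_k\|\ge\delta(\lambda_k)/\rho_k\ge c\rho_k^{p'-1}$ by (3.6) and (iii). $\square$

### 3.5 Symmetric cones

A closed convex cone $\Gamma$ is *symmetric* if it is self-dual and homogeneous. Products of orthants, second-order cones and cones of positive semidefinite matrices are examples. Symmetric cones are semialgebraic.

We use the Peirce decomposition [10, 16] in the following form. Each face $F$ of $\Gamma$ is a symmetric cone in its span. Write $\lambda=\lambda'+\lambda''+\lambda'''$, where $\lambda'\in\operatorname{span}F$, $\lambda'''\in\operatorname{span}(\Gamma\cap F^\perp)$, and $\lambda''$ is orthogonal to both subspaces. Then

$$
\lambda\in\Gamma\quad\Longrightarrow\quad\alpha^2\lambda'+\alpha\beta\lambda''+\beta^2\lambda'''\in\Gamma\quad\text{for all }\alpha,\beta\in\mathbb R. \tag{3.9}
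$$

For matrices, $\lambda'$ and $\lambda'''$ are diagonal blocks and $\lambda''$ is the off-diagonal part. The estimates below are essentially in [16, 20].

**Lemma 3.7** *Let $\Gamma$ be a symmetric cone and $\mu\in\Gamma$.*

*(i) For some $c>0$, $\operatorname{dist}(\lambda,\Gamma\cap\mu^\perp)^2\le c\|\lambda\|\langle\lambda,\mu\rangle$ for all $\lambda\in\Gamma$.*

*(ii) For each $u\in T_\Gamma(\mu)$, there is a $w\in\Gamma$ such that $\mu+tu+t^2w\in\Gamma$ for all $t\ge0$.*

*(iii) Let $F_0$ be the smallest face containing $\mu$, and let $A\subset\operatorname{span}F_0$ be an affine space through $\mu$. For some $\eta>0$ and all $\lambda\in\Gamma$,*

$$\operatorname{dist}(\lambda,A\cap\Gamma)\le(1+\|\lambda-\mu\|/\eta)\operatorname{dist}(\lambda,A).$$

PROOF. (i) Decompose $\lambda$ along $F=\Gamma\cap\mu^\perp$. By (3.9), $\lambda'\in F$ and $\lambda'''\in\Gamma\cap F^\perp$. By compactness, $\langle\lambda,\mu\rangle=\langle\lambda''',\mu\rangle\ge c\|\lambda'''\|$. The vector in (3.9) has a nonnegative scalar product with $\lambda$ for all $\alpha,\beta$, so $\|\lambda''\|^2\le2\|\lambda'\|\|\lambda'''\|$. Hence $\|\lambda-\lambda'\|^2\le3\|\lambda\|\|\lambda'''\|$.

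(ii) By self-duality, (i) is inequality (3.3) for the set $\Gamma$ at $\mu$. So $\operatorname{dist}(\mu+tu,\Gamma)\le M t^2\|u\|^2$ for some $M$. Take for $w$ the center of a ball of radius $M\|u\|^2$ contained in $\Gamma$.

(iii) Choose $\eta$ so that $F_0$ contains the closed ball of $\operatorname{span}F_0$ with center $\mu$ and radius $\eta$. Let $\nu=P_A\lambda$, and assume $\varepsilon:=\|\lambda-\nu\|>0$. The projection $\lambda'$ of $\lambda$ on $\operatorname{span}F_0$ belongs to $F_0$, and $\|\nu-\lambda'\|\le\varepsilon$. Therefore

$$
\frac{\eta\nu+\varepsilon\mu}{\eta+\varepsilon}=\frac{\eta\lambda'+\varepsilon\big(\mu+\eta(\nu-\lambda')/\varepsilon\big)}{\eta+\varepsilon}\in A\cap\Gamma.
$$

This point is within $\varepsilon\|\lambda-\mu\|/\eta$ of $\nu$. $\square$

## 4 Characterization of global linear convergence

### 4.1 The sets that give linear convergence for all data

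A *section problem* of $K$ is a problem (1.1) in which $n=m-1$, $Q=C^\top C=I$, and the hyperplane $b+\operatorname{range}C$ meets $\operatorname{ri}K$. It amounts to projecting a point on a hyperplane section of $K$, under Slater's condition. We call $K$ *locally polyhedral* if it coincides with a polyhedron near each of its points.

**Theorem 4.1** *For a nonempty closed convex set $K\subset\mathbb R^m$, the following are equivalent:*

*(i) every problem (1.1) over $K$ that has a primal-dual solution satisfies (GL);*

*(ii) every section problem of $K$ satisfies (GL);*

*(iii) at each of its points, $K$ has a polyhedral tangent cone and quadratic contact.*

*Moreover, every problem in (i) satisfies (GL⁺) if and only if $K$ is locally polyhedral.*

PROOF. The implication (i) ⇒ (ii) is clear.

[(iii) ⇒ (i)] The cone $N$ is polyhedral, so Hoffman's bound [12] applies to (3.2):

$$
\rho(\lambda)^2\le c\big(\|C^\top(\lambda-\bar\lambda)\|^2+\operatorname{dist}(\lambda,N)^2\big). \tag{4.1}
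$$

By (3.1) and (3.3), the right-hand side is at most $c(1+\|\lambda\|)\delta(\lambda)$. Lemma 3.2 gives (GL).

[(ii) ⇒ (iii)] Suppose that (iii) fails at $\bar y$, and take $(\bar\lambda,e)$ from lemma 3.4. Let $C$ be an isometry onto $e^\perp$, and put $Q=I$, $b=\bar y$, $q=-C^\top\bar\lambda$. This is a section problem, and (2.1) holds with $\bar x=0$. Writing $\lambda=\bar\lambda+ae+w$ with $w\perp e$, we have

$$
\delta(\lambda)=\tfrac12\|w\|^2+h(\lambda),\qquad\bar\lambda\in S\subset\bar\lambda-\mathbb R_+e. \tag{4.2}
$$

Let $v(t)$ attain the minimum defining $\psi(t)$, and put $\lambda(t)=\bar\lambda+te+v(t)$. Then $\|v(t)\|^2\le\psi(t)$, and

$$
\delta(\lambda(t))\le\psi(t),\qquad\rho(\lambda(t))\ge t-\psi(t)^{1/2}. \tag{4.3}
$$

By flatness, quadratic growth fails near $\bar\lambda$. So (GL) fails.

[Last assertion] If $K$ is locally polyhedral, it contains $\bar y+d$ for all small $d\in T_K(\bar y)$. Hence $h\ge c\operatorname{dist}(\cdot,N)$. On $\{\rho\le\beta\}$ we have $\operatorname{dist}(\cdot,N)\le\beta$, so (4.1) gives $\rho^2\le c\delta$ there. Thus (GL⁺) holds.

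Conversely, assume (GL⁺) for all problems. The tangent cones are polyhedral by the first part. Given $\bar y\in K$, take $Q=I$, $q=0$, $C=0$ and $b=\bar y$, so that $\delta=h$ and $S=N$. By lemma 3.2, $h\ge c$ wherever $\operatorname{dist}(\cdot,N)=1$. By homogeneity, $h\ge c\operatorname{dist}(\cdot,N)$ everywhere. For $d\in T_K(\bar y)$ with $\|d\|\le c$, this gives $\langle\cdot,d\rangle\le h$, which means $\bar y+d\in K$. So $K$ coincides with $\bar y+T_K(\bar y)$ near $\bar y$. $\square$

A cone is its own tangent cone at the origin, so it satisfies (iii) if and only if it is polyhedral.

Many curved sets satisfy (iii). Suppose that $K$ is defined by finitely many convex inequalities with locally Lipschitz gradients, and has a Slater point $y^\circ$. Its tangent cones are polyhedral. Moreover $\bar y+d+M\|d\|^2(y^\circ-\bar y)\in K$ for $M$ large and all small tangent $d$, so the contact is quadratic. The unit ball of the $\ell_\alpha$-norm in dimension $m\ge2$ satisfies (iii) for $\alpha=1$ and for $2\le\alpha\le\infty$. For $1<\alpha<2$, its contact at a coordinate vector has order $\alpha$, and (iii) fails.

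For cones and for semialgebraic sets, the failure of (iii) is visible on individual runs.

**Theorem 4.2** *(a) Suppose that some tangent cone of $K$ is not polyhedral. Then there is a section problem such that, for every constant parameter $r_k\equiv r$, the constraint norm fails to converge R-linearly for all $\lambda_0$ in a nonempty open set.*

*(b) Suppose that $K$ is semialgebraic and violates condition (iii) of theorem 4.1. Then some section problem is slow with a finite exponent.*

PROOF. We use the problem leading to (4.2), and the coordinates $(a,w)$.

(a) Take the pair strongly flat. Let $J$ be the proximal map of $rh$ for the norm $\|(a,w)\|_r^2=a^2+(1+r)\|w\|^2$. It is nonexpansive in that norm. Completing the square in (3.4) gives

$$(a_{k+1},w_{k+1})=J\big(a_k,\ w_k/(1+r)\big).$$

Comparison with $\lambda(t)$ in the definition of $J$ gives $\|J(t,0)-(t,0)\|_r^2\le2(1+r)\psi(t)$. Write this bound as $\eta(t)^2t^2$, where $\eta(t)\to0$ as $t\downarrow0$. When $a_k>0$, put $\theta_k=\|w_k\|/a_k$ and $\eta_k=\eta(a_k)$. Then

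$$
|a_{k+1}-a_k|\le(\theta_k+\eta_k)a_k,\qquad\|w_{k+1}\|\le\Big(\frac{\theta_k}{1+r}+\eta_k\Big)a_k .
$$

Choose $\bar\theta\in\,]0,1/4]$ with $\chi:=[(1+r)(1-2\bar\theta)]^{-1}<1$. If $\theta_k\le\bar\theta$ and $\eta_k\le(1-\chi)\bar\theta/2$, then

$$a_{k+1}>0,\qquad\theta_{k+1}\le\chi\theta_k+2\eta_k\le\bar\theta.$$

Since $a_k\le\|\lambda_0-\bar\lambda\|$ by (3.5), these bounds hold for all $k$ whenever $a_0>0$, $\theta_0<\bar\theta$ and $\lambda_0$ is close to $\bar\lambda$.

The limit of such a run lies in $S$, so $a_k\to0$. Hence $\eta_k\to0$, $\theta_k\to0$ and $a_{k+1}/a_k\to1$. As $a_k\le r\sum_{j>k}\|g_j\|$, the norms $\|g_k\|$ do not converge R-linearly.

(b) The function $\psi$ is semialgebraic, so flatness gives $\psi(t)=O(t^p)$ for a rational $p>2$. By (4.3), hypothesis (ii) of proposition 3.6 holds at $\mu=\bar\lambda$ for $M$ large.

If $\lambda\notin S$ is close enough to $\bar\lambda$ and $P_S\lambda\ne\bar\lambda$, then $\rho(\lambda)=\|w\|$ and $R(\lambda)\ge\frac12\rho(\lambda)^{2-p}>M$. So hypothesis (i) follows from lemma 3.5 at $\bar\lambda$.

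Hypothesis (iii) follows from the Puiseux expansion of the positive function $\sigma\mapsto\min\{\delta(\lambda):\|\lambda-\bar\lambda\|\le1,\ \rho(\lambda)=\sigma\}$. $\square$

### 4.2 Problems over a symmetric cone

Now let $K=-\Gamma$, with $\Gamma$ symmetric, and let $\bar s:=-\bar y$ be the optimal slack. Then $h=\langle\cdot,\bar s\rangle$ on $\Gamma$, and $h=+\infty$ elsewhere. We choose $\bar\lambda\in\operatorname{ri}S$ and introduce three faces $F_0\subset F\subset G$ of $\Gamma$.

- $G$ is the smallest face containing $\operatorname{dom}\delta=\Gamma\cap(\bar\lambda+V)$.
- $F:=G\cap\hat s^\perp$, where $\hat s$ is a relative interior point of
$$Y:=\{s\in\bar s+V^\perp:\ \langle s,\cdot\rangle\ge0\text{ on }G,\ \langle s,\bar\lambda\rangle=0\}.$$
- $F_0$ is the smallest face containing $\bar\lambda$.

If the dual problem is strictly feasible, for instance if $Q\succ0$, then $G=\Gamma$ and $Y$ is the set of optimal slacks.

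Since $\hat s\in\operatorname{ri}Y$, every $s\in Y$ is orthogonal to $F$. Since $\langle\cdot,\hat s\rangle=\langle\cdot,\bar s\rangle$ on $\bar\lambda+V$, we have

$$
\delta(\lambda)=\varphi(\lambda-\bar\lambda)+\langle\lambda,\hat s\rangle\quad\text{for }\lambda\in G,\qquad S=(\bar\lambda+\ker C^\top)\cap F. \tag{4.4}
$$

Since $\bar\lambda\in\operatorname{ri}S$, we have $S\subset F_0$. The affine hull of $S$ is therefore

$$A:=\bar\lambda+U,\qquad U:=\ker C^\top\cap\operatorname{span}F_0,$$

and $S=A\cap\Gamma$. The *tangency condition* is

$$
\ker C^\top\cap T_F(\bar\lambda)\subset\operatorname{span}F_0. \tag{T}
$$

It says that a direction of $\ker C^\top$ tangent to $F$ at $\bar\lambda$ must be parallel to $S$.

For a semidefinite constraint with $G=\Gamma$, take a basis in which $\bar\lambda=\operatorname{Diag}(\Lambda,0,0)$ and $\hat s=\operatorname{Diag}(0,0,\Sigma)$, with $\Lambda,\Sigma\succ0$. Then (T) reads

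$$
u=\begin{pmatrix}u_{11}&u_{12}&0\\u_{12}^\top&u_{22}&0\\0&0&0\end{pmatrix},\quad C^\top u=0,\quad u_{22}\succeq0\qquad\Longrightarrow\qquad u_{12}=0,\ u_{22}=0.
$$

Strict complementarity is the case in which the middle block is absent. Condition (T) is a conical hull intersection property [2] at a single point. When $Q\succ0$ and the multiplier is unique, it is the strict Robinson constraint qualification [4].

For $\mu\in\operatorname{ri}S$ and $\sigma>0$, define

$$m_\mu(\sigma):=\min\{\delta(\mu+z):z\perp U,\ \|z\|=\sigma\}.$$

**Proposition 4.3** *If (T) holds, then $\delta\ge c\rho^2$ on each bounded set. If (T) fails, there is a rational $p>2$ such that $\delta\ge c\rho^p$ on each bounded set, and $m_\mu(\sigma)=O(\sigma^p)$ as $\sigma\downarrow0$ for every $\mu\in\operatorname{ri}S$. In the second case, $p\ge4$ if $Q\succ0$.*

PROOF. *First stage: (T) gives quadratic growth.* The closed cone $T_F(\bar\lambda)$ contains $U$ and meets $\ker C^\top$ exactly in $U$. By compactness of its unit vectors orthogonal to $U$,

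$$\operatorname{dist}(u,U)\le c\|C^\top u\|\qquad\text{for }u\in T_F(\bar\lambda).$$

Let $\lambda$ range over a bounded part of $\operatorname{dom}\delta$. The projection of $\hat s$ on $\operatorname{span}G$ belongs to $G$, by self-duality. So (4.4) and lemma 3.7(i), applied in $G$, show that $\|\lambda-P_F\lambda\|$ and $\|C^\top(\lambda-\bar\lambda)\|$ are at most $c\,\delta(\lambda)^{1/2}$. Taking $u=P_F\lambda-\bar\lambda$ above gives $\operatorname{dist}(\lambda,A)\le c\,\delta(\lambda)^{1/2}$. Lemma 3.7(iii) gives the same bound for $\rho(\lambda)$.

*Second stage: flat curves when (T) fails.* Take $u\in\ker C^\top\cap T_F(\bar\lambda)$ with $u\notin U$. By lemma 3.7(ii), applied in $F$, there is a $w\in F$ with $\bar\lambda+tu+t^2w\in F$ for $t\ge0$. If $Q\succ0$, then $V=\mathbb R^m$ and

$$
\delta(\bar\lambda+tu+t^2w)=t^4\varphi(w). \tag{4.5}
$$

In general, this curve must be brought back into $\bar\lambda+V$. Consider the conic linear problem

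$$
\inf\{\langle z,\hat s\rangle:\ z\in G,\ z+w\in V+\mathbb R\bar\lambda\}.
$$

By the definition of $G$, there is a $\lambda^\circ\in\operatorname{ri}G\cap(\bar\lambda+V)$. For large $\tau$, the point $\tau\lambda^\circ-w$ is feasible and lies in $\operatorname{ri}G$. The value is nonnegative. By strong duality, it equals $\langle v,w\rangle$ for some $v\perp V+\mathbb R\bar\lambda$ such that $\langle\hat s+v,\cdot\rangle\ge0$ on $G$. Both $\hat s$ and $\hat s+v$ then belong to $Y$, so both are orthogonal to $w$. Hence the value is zero.

Given $\varepsilon>0$, we can thus choose $z\in G$ and $\alpha\in\mathbb R$ with $\langle z,\hat s\rangle\le\varepsilon$ and $w':=z+w-\alpha\bar\lambda\in V$. For small $t>0$, the point

$$
\lambda(t):=\frac{\bar\lambda+tu+t^2(w+z)}{1+\alpha t^2}=\bar\lambda+\frac{tu+t^2w'}{1+\alpha t^2}
$$

lies in $G\cap(\bar\lambda+V)$. By (4.4), for small $t>0$,

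$$
\delta(\lambda(t))\le2\varepsilon t^2,\qquad\operatorname{dist}(\lambda(t),A)\ge\tfrac t2\operatorname{dist}(u,U). \tag{4.6}
$$

*Third stage: the exponent.* Let $\mu\in\operatorname{ri}S$, and let $\lambda$ range over a bounded set. For all $\theta>0$ below a threshold that depends only on $\mu$ and on this set, the point $\mu':=(\mu-\theta P_A\lambda)/(1-\theta)$ belongs to $S$. Since $\theta\lambda+(1-\theta)\mu'=\mu+\theta(\lambda-P_A\lambda)$, convexity gives

$$
m_\mu\big(\theta\operatorname{dist}(\lambda,A)\big)\le\theta\,\delta(\lambda)\qquad\text{for }\lambda\notin A. \tag{4.7}
$$

By (4.6), $\operatorname{dom}\delta\not\subset A$, so $m_\mu(\sigma)=O(\sigma)$. This function is also positive and semialgebraic. It is therefore equivalent to a positive multiple of $\sigma^{p_\mu}$, for a rational $p_\mu\ge1$.

Inequality (4.7), with a small fixed $\theta$, and lemma 3.7(iii) give $\delta\ge c\rho^{p_\mu}$ on each bounded set. This bound implies $p_\nu\le p_\mu$ for every $\nu\in\operatorname{ri}S$. So $p:=p_\mu$ does not depend on $\mu$.

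Since $\varepsilon$ is arbitrary in (4.6), we have $p>2$. If $Q\succ0$, (4.5) gives $p\ge4$. $\square$

**Theorem 4.4** *Consider a problem (1.1) that has a primal-dual solution and in which $-K$ is a symmetric cone.*

*(a) If (T) holds, the problem satisfies (GL).*

*(b) If (T) fails, let $p$ be given by proposition 4.3 and set*

$$\gamma:=\frac{p-1}{p-2}.$$

*Then the problem is slow with exponent $\gamma$, and every run with bounded parameters satisfies $\|g_k\|=O(t_k^{-\gamma})$. The number $\gamma>1$ is rational, and $\gamma\le3/2$ if $Q\succ0$.*

*In particular, the following are equivalent: (T); (GL); for some constant parameter, the constraint norm converges R-linearly from every $\lambda_0$.*

PROOF. Part (a) follows from proposition 4.3 and lemma 3.2. Assume that (T) fails.

*Lower bound.* For integers $M,j\ge3$, let $S_{M,j}$ be the set of $\mu\in\operatorname{ri}S$ such that $m_\mu(\sigma)\le(M-2)\sigma^p$ for $0<\sigma\le1/j$, and such that the conclusion of lemma 3.5 holds at $\mu$ with $M$ and $\kappa=1/j$.

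These sets are semialgebraic. By proposition 4.3 and lemma 3.5, they cover $\operatorname{ri}S$. As they are countably many, one of them has the dimension of $S$, so it has an interior point $\mu$ relative to $A$. Since $P_S$ is continuous, the hypotheses of proposition 3.6 hold at $\mu$, with $p'=p$.

*Upper bound.* This part is standard. We may assume that $t_k\to\infty$ and that no $\rho_k$ vanishes. By (3.5),

$$\rho_k^2-\rho_{k+1}^2\ge2r_k\delta(\lambda_{k+1})\ge c\,r_k\rho_{k+1}^p.$$

If $\rho_{k+1}\ge\rho_k/2$, convexity gives

$$\rho_{k+1}^{2-p}-\rho_k^{2-p}\ge(\tfrac p2-1)\rho_k^{-p}(\rho_k^2-\rho_{k+1}^2)\ge c\,r_k.$$

Otherwise the left-hand side is at least $(2^{p-2}-1)\rho_0^{2-p}$, which is also at least $c\,r_k$ because the parameters are bounded. Hence $\rho_k=O(t_k^{-1/(p-2)})$.

For large $k$, choose $j<i<k$ with $t_j=t_k/3+O(1)$ and $t_i=2t_k/3+O(1)$. Since $\delta(\lambda_k)$ and $\|g_k\|$ are nonincreasing, summing (3.5) and (3.6) gives

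$$2(t_i-t_j)\,\delta(\lambda_i)\le\rho_j^2,\qquad(t_k-t_i)\|g_k\|^2\le\delta(\lambda_i).$$

Thus $\|g_k\|=O(\rho_j/t_k)=O(t_k^{-\gamma})$. $\square$

## 5 Examples and discussion

### 5.1 The possible exponents

**Example 5.1** Minimize $\frac12\|x\|^2-x_1$ over $x\in\mathbb R^2$, subject to $\operatorname{Diag}(x_1,x_2)\preceq0$. The cone is that of [7, example 3.5]. Here

$$\delta(\lambda)=\tfrac12(\lambda_{11}-1)^2+\tfrac12\lambda_{22}^2\quad\text{for }\lambda\succeq0,\qquad S=\{\operatorname{Diag}(1,0)\}.$$

The off-diagonal direction violates (T). The inequality $\lambda_{12}^2\le\lambda_{11}\lambda_{22}$ gives $p\le4$, so $p=4$. With any constant parameter, the constraint norm has exact order $k^{-3/2}$ on an open set of initial multipliers. Yet the problem is strictly convex and strictly feasible, and its primal-dual solution is unique.

**Proposition 5.2** *The exponents $\gamma$ that occur in theorem 4.4(b) are exactly the rationals larger than $1$, and each of them occurs with $Q=0$. Those that occur with $Q\succ0$ are exactly the rationals of $]1,3/2]$.*

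PROOF. In view of theorem 4.4 and example 5.1, it suffices to realize $p=\pi$ with $Q=0$, and $p=2\pi$ with $Q=I$, for each rational $\pi>2$.

Write $\pi=1+j/i$ with integers $j>i\ge1$. Let $\Gamma$ be the product of $j$ cones of $2\times2$ positive semidefinite matrices. For $v=(v_0,\dots,v_j)$, let $\lambda(v)$ have the blocks

$$
\begin{pmatrix}1&v_0\\v_0&v_i\end{pmatrix},\qquad\begin{pmatrix}v_{l-1}&v_l\\v_l&v_{l+1}\end{pmatrix}\quad(1\le l\le j-1).
$$

We claim that, for $0<\varepsilon\le1$,

$$
\operatorname{dist}(\lambda(v),\Gamma)\le\varepsilon\ \text{ and }\ |v_j|\le\varepsilon\quad\Longrightarrow\quad\|v\|\le c\,\varepsilon^{1/\pi}. \tag{5.1}
$$

Indeed, each block becomes positive semidefinite when $\varepsilon I$ is added. So the numbers $a_l:=\max(|v_l|,\varepsilon)$ satisfy

$$a_l^2\le4a_{l-1}a_{l+1},\qquad a_0^2\le4a_i,\qquad a_j=\varepsilon.$$

The sequence $2^{l^2}a_l$ is therefore log-convex. This gives $a_0^2\le c\,a_0^{1-i/j}\varepsilon^{i/j}$ and $a_l\le c\max(a_0,\varepsilon)$, which prove (5.1). The bound is attained in order by $v_l=t^{1+l/i}$, $t\downarrow0$, for which $\lambda(v)\in\Gamma$ and $v_j=t^\pi$.

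Put $\bar\lambda=\lambda(0)$. Given an affine space $Z$ through $\bar\lambda$ and a slack $\bar s\in\Gamma\cap\bar\lambda^\perp$, let $C$ be an isometry onto $(Z-\bar\lambda)^\perp$. With $b=-\bar s$ and $q=-C^\top\bar\lambda$, (2.1) holds at $\bar x=0$.

For $Q=0$, take $Z=\{\lambda(v):v\in\mathbb R^{j+1}\}$, and let $\bar s$ select the last diagonal entry of the last block. Then $\delta(\lambda(v))=v_j$ on $\operatorname{dom}\delta=Z\cap\Gamma$. By (5.1) and its sharpness, $S=\{\bar\lambda\}$ and $p=\pi$.

For $Q=I$, take $Z=\{\lambda(v):v_j=0\}$ and $\bar s=0$. Then $\delta=\frac12\operatorname{dist}(\cdot,Z)^2$ on $\Gamma$. In the same way, $S=\{\bar\lambda\}$ and $p=2\pi$. $\square$

### 5.2 Discussion

To reach a desired rate $\theta\in\,]0,1[$, Delbos and Gilbert [7, (5.4)] propose the update

$$
r_{k+1}=r_k\max\Big(1,\ \frac{\|g_{k+1}\|}{\theta\|g_k\|}\Big).
$$

Under (GL), it keeps the parameters below $\max(r_1,L/\theta)$. Conversely, if the parameters stay bounded on an infinite run, the factors tend to $1$ and the run converges linearly. Hence, over a symmetric cone, this rule keeps the parameters bounded from every starting point if and only if (T) holds.

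When (T) fails, no other rule avoids the growth. On the open set of theorem 4.4, reaching $\|g_k\|\le\varepsilon$ requires

$$
r_0+\dots+r_{k-1}\ge c\,\varepsilon^{-1/\gamma}.
$$

For a strictly convex objective and $\varepsilon\le1$, this is at least $c\,\varepsilon^{-2/3}$. Either the number of iterations or the largest parameter must grow like a power of $1/\varepsilon$.

These results have three limits. The lower bounds concern exact steps. The open set of slow initial multipliers need not contain a prescribed point: in example 5.1, diagonal multipliers stay diagonal and converge linearly. Finally, for a set that has polyhedral tangent cones but is not semialgebraic, we have shown that a lack of quadratic contact destroys (GL), but not that it produces an individual sublinear run.
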